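# Storage requirements of affine rules for lot sizing under demand uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider single item lot sizing with storage losses, hard bounds on production and storage, first-stage set-ups, and uncertain demand. Affine rules give causal production plans for this problem, but they can be infeasible when other plans are not. We ask how much additional storage restores feasibility, with the set-ups and the production bounds unchanged. For Γ uncertainty sets, an affine rule can replace any feasible causal plan if the storage range is widened, in both directions, to three times its largest size. Four times suffice to replace any feasible anticipative plan. These are the best constants that hold for all Γ. If only the upper storage bound may be moved, the worst-case factor lies between 2Γ and 2Γ + 1. The constants are obtained from an exact formulation of size $O(n\Gamma)$, over $n$ periods, for robustly feasible affine rules of minimum nominal cost. For finite uncertainty sets, no constant suffices. We determine the worst-case factor exactly as a function of the storage losses, as well as the exact worst-case trade-off between additional storage and additional production range.

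## 1 Introduction

Coniglio et al. (2018) study a Lot Sizing (LS) problem, motivated by heat production, in which part of the stored product is lost in every period and the demand is uncertain. They observe that, when production is a second-stage decision, optimal plans may depend on demands which have not yet been revealed. To prevent this, they restrict production to affine functions of the demands observed so far.

As production and storage have hard bounds, this restriction can make a feasible instance infeasible. No approximation ratio for the cost is then possible. We therefore measure the restriction in the resource that absorbs its errors: *how much larger must the storage be for an affine rule to serve every demand that an unrestricted plan can serve?*

The answer depends strongly on the uncertainty set. Table 1 reports the worst-case factor by which the storage range has to be widened when the set-ups and the production bounds are unchanged. These factors concern feasibility. The set-up costs are preserved, while the other costs are only controlled additively (Sect. 3.2).

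**Table 1** Worst-case storage factor of affine rules, for $n$ periods and an integer budget Γ

| Uncertainty set | Storage bounds moved | Against causal plans | Against anticipative plans |
|---|---|---|---|
| Γ set | both | between $3-1/\Gamma$ and $3$ | between $4-2/\Gamma$ and $4$ |
| Γ set | upper only | between $2\Gamma$ and $2\Gamma+1$ | the same |
| Finite, no losses | both | $2n-1$ | the same |
| Finite, conservation factor $\alpha<1$ | both | tends to $\frac{1+\alpha}{1-\alpha}$ as $n\to\infty$ | the same |

Sect. 2 reviews related work, and Sect. 3 states the problem. In Sect. 4, we give an exact compact description of affine feasibility under Γ-robustness. We use it in Sect. 5, where the first two rows of Table 1 are proved. Finite uncertainty sets are treated in Sect. 6. There we also show that, for any uncertainty set, widening the production range by a factor $1+\varepsilon$ brings the storage factor down to $2+1/\varepsilon$, which is optimal in the worst case. Sect. 7 concludes, and two longer derivations are given in the appendices.

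## 2 Previous work

We recall the known guarantees for affine rules and the origin of the techniques that we use.

### 2.1 Guarantees for affine rules

Affine rules were introduced into robust optimization by Ben-Tal et al. (2004). The closest result to ours is that of Bertsimas et al. (2010): for one-dimensional systems with bounds on controls and states, affine rules are optimal when the uncertainty set is a box. In particular, no additional storage is needed in that case. Iancu et al. (2013) extend the optimality of affine rules to certain uncertainty sets with a lattice structure. Neither result covers the Γ sets of Bertsimas and Sim (2004).

For budgeted sets, El Housni and Goyal (2021) prove an $O(\log N/\log\log N)$ cost ratio for two-stage problems with $N$ recourse variables and a nonnegative recourse matrix. They also show that the gap can be unbounded when the matrix has entries of both signs. The multistage bounds of Thomä et al. (2024) for piecewise affine rules depend on the dimension or on the budget. For the sparsity of optimal affine rules, see Lu and Sturt (2022). For a characterization of universal exactness in two-stage problems, see Leclère (2026). We are not aware of an earlier guarantee for multistage affine rules under Γ-robustness and two-sided hard bounds which is independent of both the horizon and the budget.

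### 2.2 Related techniques

Giving a restricted policy additional resources is a standard device in online optimization (Sleator and Tarjan 1985). Li et al. (2021) study the additional energy resources that are needed because of causality. In worst-case control, nonlinear controllers are known to be able to outperform linear ones (Stoorvogel 1995).

Splitting each deviation at a common threshold goes back to the dualization of Bertsimas and Sim (2004). Thresholds inversely proportional to the budget are used for covering problems by Gupta et al. (2014) and by El Housni and Goyal (2021). Recursions indexed by the number of deviations appear in robust routing, see Munari et al. (2019). Lastly, the rule in Sect. 6.2 is a one-sided Steklov average, and its trade-off is of the type studied by Stechkin (1967).

## 3 The problem: affine rules with a widened storage range

Let $T=\{1,\dots,n\}$. The production $q_t$, the demand $d_t$, and the storage $u_t$ are linked by
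$$u_t=\alpha_t u_{t-1}+q_t-d_t\qquad\forall t\in T,\tag{1}$$
where $u_0$ is given and $\alpha_t\in(0,1]$ is the conservation factor. We write $\alpha_{st}:=\prod_{k=s+1}^t\alpha_k$, so that $\alpha_{st}\le\alpha_{jt}$ for $s\le j\le t$, and $(s,t]:=\{s+1,\dots,t\}$.

The storage bounds are $\underline U_t\le u_t\le\overline U_t$, with $\underline U_0:=\overline U_0:=u_0$. For a set-up vector $z\in\{0,1\}^n$, the production bounds are $\underline q_t:=z_t\underline Q_t$ and $\overline q_t:=z_t\overline Q_t$. All bounds are finite, and sign constraints are regarded as part of them. The production, set-up, and inventory costs are $c^v_t$, $c^c_t$, and $c^i_t$.

### 3.1 The deterministic case

We will need the following standard criterion.

**Lemma 1** *Suppose that all production and storage intervals are nonempty. A demand vector $d$ can be served within the bounds if and only if, for all $0\le s<t\le n$,*
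$$\alpha_{st}\overline U_s+\sum_{j\in(s,t]}\alpha_{jt}(\overline q_j-d_j)\ge\underline U_t,\qquad \alpha_{st}\underline U_s+\sum_{j\in(s,t]}\alpha_{jt}(\underline q_j-d_j)\le\overline U_t .$$

*Proof* Necessity follows from (1). For sufficiency, consider the values of $u_t$ that can be reached while respecting the storage bounds before time $t$. By induction on $t$, they form a nonempty interval. Its right end is the minimum over $s<t$ of the first left-hand side, and its left end is the maximum of the second. The conditions state that this interval meets $[\underline U_t,\overline U_t]$. □

### 3.2 The uncertain case

Let $D$ be a nonempty uncertainty set and fix $z$. A *plan* is a map $q:D\to\prod_t[\underline q_t,\overline q_t]$, with storage $u(d)$ given by (1). In general, a plan is anticipative. It is *causal* if $q_t(d)$ depends only on $d_1,\dots,d_t$, and it is an *affine rule* if
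$$q_t(d)=\sum_{j\le t}\xi_{jt}d_j+\Xi_t\qquad\forall t\in T.$$
We call the numbers $\xi_{jt}$ its *coefficients*.

Let $W:=\max_{t\in T}(\overline U_t-\underline U_t)$. For $\sigma,\tau\ge0$, a plan is *$(\sigma,\tau)$-feasible* if
$$\underline U_t-\sigma W\le u_t(d)\le\overline U_t+\tau W\qquad\forall t\in T,\ d\in D.$$
We call $1+\sigma+\tau$ the *storage factor*, and we call the plan *feasible* if it is $(0,0)$-feasible. Feasible plans and feasible affine rules are the solutions of, respectively, LS-2RO$_{q,u}$ and LS-2RO$_{q,u}$-AR in Coniglio et al. (2018).

The quantity $\sigma W$ is a safety stock kept below the original lower bound. Without losses, it amounts to additional initial stock. With losses, it has to be read either as a tolerated violation or as a reserve whose own losses are made up separately. The case $\sigma=0$, which needs no such reading, is treated in Sect. 5.2.

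By (1), the variable cost of a plan is $\sum_t\tilde c_tu_t(d)$ plus a term that does not depend on the plan, where $\tilde c_t:=c^i_t+c^v_t-\alpha_{t+1}c^v_{t+1}$ and the last term is omitted for $t=n$. Hence, in every scenario, the costs of a $(\sigma,\tau)$-feasible plan and of a feasible plan with the same set-ups differ by at most $(1+\max\{\sigma,\tau\})W\sum_t|\tilde c_t|$.

Our lower bounds use static bounds and $z\equiv1$. Most of them concern the *span* of a plan, that is, the largest minus the smallest value of $u_t(d)$ over $t\in T$ and $d\in D$. With static storage bounds, a $(\sigma,\tau)$-feasible plan has span at most $(1+\sigma+\tau)W$. We center the production range of these instances at zero. Adding a large constant to all demands and production bounds makes them nonnegative, and it also forces $z\equiv1$ in every $(\sigma,\tau)$-feasible solution.

## 4 A compact formulation for affine rules under Γ-robustness

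Let $\Gamma\in\{1,\dots,n\}$ and $\hat d\ge0$. In this section and in the next one, $D$ is the Γ uncertainty set
$$D=\Big\{d:\ d_t=\bar d_t+\hat d_tx_t\ \ \forall t\in T,\quad x\in[-1,1]^n,\quad \sum_t|x_t|\le\Gamma\Big\}.$$
Let $\|v\|_{(k)}$ be the sum of the $k$ largest absolute values of the entries of $v$. The maximum of $v^\top x$ over the admissible $x$ is $\|v\|_{(\Gamma)}$.

For an affine rule, let $p:=q(\bar d)$ and $m:=u(\bar d)$ be the nominal production and storage, and let $y^t_j:=\xi_{jt}\hat d_j$, with $y^t_j:=0$ for $j>t$. Denoting by $e_t$ the $t$-th unit vector, we have
$$q_t=p_t+(y^t)^\top x,\qquad u_t=m_t-(r^t)^\top x,\qquad r^t:=\underbrace{\alpha_tr^{t-1}+\hat d_te_t}_{=:v^t}-\,y^t,\qquad r^0:=0.\tag{2}$$
The vector $r^t$ records the part of each deviation which is still borne by the storage. Since $r^{t-1}_t=0$, for $k\ge1$ we have
$$\|v^t\|_{(k)}=\max\big\{\alpha_t\|r^{t-1}\|_{(k)},\ \alpha_t\|r^{t-1}\|_{(k-1)}+\hat d_t\big\}.\tag{3}$$

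We show that it is enough to keep track of the numbers $\|r^t\|_{(k)}$, and that the only property of them to be enforced is their concavity in $k$. With $m_0:=u_0$ and $R_{0k}:=R_{t0}:=0$, consider the following mixed-integer linear program:
$$\begin{aligned}
\min\ \ &\sum_{t\in T}\big(c^v_tp_t+c^c_tz_t+c^i_tm_t\big)&&&&\text{(4a)}\\
\text{s.t.}\ \ &\alpha_tm_{t-1}+p_t=m_t+\bar d_t&&\forall t\in T&&\text{(4b)}\\
&z_t\underline Q_t+\pi_t\le p_t\le z_t\overline Q_t-\pi_t&&\forall t\in T&&\text{(4c)}\\
&\underline U_t+R_{t\Gamma}\le m_t\le\overline U_t-R_{t\Gamma}&&\forall t\in T&&\text{(4d)}\\
&R_{tk}+\pi_t\ge\alpha_tR_{t-1,k}&&\forall t\in T,\ 1\le k\le\Gamma&&\text{(4e)}\\
&R_{tk}+\pi_t\ge\alpha_tR_{t-1,k-1}+\hat d_t&&\forall t\in T,\ 1\le k\le\Gamma&&\text{(4f)}\\
&R_{t,k-1}+R_{t,k+1}\le2R_{tk}&&\forall t\in T,\ 1\le k<\Gamma&&\text{(4g)}\\
&z_t\in\{0,1\},\quad \pi_t,R_{tk}\ge0&&\forall t\in T,\ 1\le k\le\Gamma.&&\text{(4h)}
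\end{aligned}$$
This is the deterministic problem with a production margin $\pi_t$ and a storage margin $R_{t\Gamma}$. The coefficients of the rule do not appear in it. They are recovered by cutting the largest entries of $v^t$ down to a common level, as in the next lemma, where operations on vectors are componentwise.

**Lemma 2** *Let $v\in\mathbb R^n_+$ and $\pi\ge0$. Let $R_0=0,R_1,\dots,R_\Gamma$ be a nonnegative concave sequence with $R_k\ge\|v\|_{(k)}-\pi$ for all $k$. Let $\theta\ge0$ be minimal such that $y:=(v-\theta)^+$ satisfies $\|y\|_{(\Gamma)}\le\pi$. Then $r:=v-y$ satisfies $\|r\|_{(k)}\le R_k$ for all $k\le\Gamma$.*

*Proof* We have $r=\min\{v,\theta\}$, so the case $\theta=0$ is trivial. Otherwise, $\theta\le\max_jv_j$ and, by continuity, $\|y\|_{(\Gamma)}=\pi$. Let $k^*:=\min\{\Gamma,|\{j:v_j\ge\theta\}|\}\ge1$.

For $k^*\le k\le\Gamma$, we have $\|y\|_{(k)}=\pi$, because either $k=\Gamma$ or $y$ has at most $k^*$ nonzero entries. The same permutation sorts $v$, $y$, and $r$, so $\|r\|_{(k)}=\|v\|_{(k)}-\pi\le R_k$. For $k<k^*$, concavity gives
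$$\|r\|_{(k)}=k\theta=\tfrac{k}{k^*}\|r\|_{(k^*)}\le\tfrac{k}{k^*}R_{k^*}\le R_k.\qquad\square$$

**Theorem 1** *There is a feasible affine rule with set-ups $z$, nominal production $p$, and nominal storage $m$ if and only if $(z,p,m)$ extends to a solution of (4b)–(4h). In that case, there is one with all its coefficients in $[0,1]$.*

*Proof* Given a feasible affine rule, let $\pi_t:=\|y^t\|_{(\Gamma)}$ and $R_{tk}:=\|r^t\|_{(k)}$. Constraints (4b)–(4d) follow from (2). Constraints (4e) and (4f) follow from (3) and from $\|v^t\|_{(k)}\le\|r^t\|_{(k)}+\|y^t\|_{(\Gamma)}$. Constraints (4g) hold because the increments of $k\mapsto R_{tk}$ are the absolute values of the entries of $r^t$ in nonincreasing order.

Conversely, take a solution of (4b)–(4h). We construct $y^t$ by induction, maintaining $0\le r^t\le\hat d$ and $\|r^t\|_{(k)}\le R_{tk}$ for $k\le\Gamma$. By (3), (4e), and (4f), we have $\|v^t\|_{(k)}\le R_{tk}+\pi_t$. Lemma 2 thus gives a vector $y^t$ with $0\le y^t\le v^t\le\hat d$ and $\|y^t\|_{(\Gamma)}\le\pi_t$ which maintains the invariant. It is supported on $\{1,\dots,t\}$, as $v^t$ is.

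Let $\xi_{jt}:=y^t_j/\hat d_j\in[0,1]$, with $\xi_{jt}:=0$ if $\hat d_j=0$. By (4c) and (4d), the rule $q_t(d):=p_t+\sum_{j\le t}\xi_{jt}(d_j-\bar d_j)$ is feasible. □

The hybrid robust-stochastic model of Coniglio et al. (2018), which performed best in their experiments, minimizes the cost at $\bar d$ over all feasible affine rules. Theorem 1 immediately gives:

**Corollary 1** *Under Γ-robustness, Problem (4) is an exact formulation of the hybrid model, with $O(n\Gamma)$ variables, constraints, and nonzeros. Restricting the coefficients to $[-1,1]$, or to $[0,1]$, does not change the optimal value of that model.*

In comparison, the usual dualized formulation has $\Theta(n^2)$ variables and constraints for every Γ.

## 5 Storage requirements under Γ-robustness

We now fix $z$. Call a triple $(s,t,J)$ *admissible* if $0\le s<t\le n$, $J\subseteq(s,t]$, and $|J|\le\Gamma$. For any $J\subseteq(s,t]$, let
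$$\Phi^+_{st}(J):=\sum_{j\in(s,t]}\alpha_{jt}(\overline q_j-\bar d_j)-\sum_{j\in J}\alpha_{jt}\hat d_j,\qquad \Phi^-_{st}(J):=\sum_{j\in(s,t]}\alpha_{jt}(\underline q_j-\bar d_j)+\sum_{j\in J}\alpha_{jt}\hat d_j,$$
and let $d^{\pm J}:=\bar d\pm\sum_{j\in J}\hat d_je_j$. By (1), the storage $u^*$ of any feasible plan satisfies, for all admissible triples,
$$\alpha_{st}u^*_s(d^{+J})+\Phi^+_{st}(J)\ge\underline U_t,\qquad\alpha_{st}u^*_s(d^{-J})+\Phi^-_{st}(J)\le\overline U_t.\tag{5}$$

### 5.1 Widening both storage bounds

The idea is to leave a part $W/\Gamma$ of every deviation in the storage for good. Because of the budget, these parts never add up to more than $W$. The remaining parts can then be withstood even if they occur in *all* periods: every Γ reduced deviations save an amount $W$, which is as good as a refill of the storage.

**Lemma 3** *Let $S_0:=u_0$ and, for $t\in T$, let $S_t-W\le L_t\le S_t\le H_t\le S_t+W$. Suppose that, for all admissible triples,*
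$$\alpha_{st}S_s+\Phi^+_{st}(J)\ge L_t,\qquad\alpha_{st}S_s+\Phi^-_{st}(J)\le H_t.\tag{6}$$
*Then there is an affine rule with coefficients in $[0,1]$ such that $L_t-W\le u_t(d)\le H_t+W$ for all $t\in T$ and $d\in D$.*

*Proof* Let $\theta:=W/\Gamma$ and $w_t:=(\hat d_t-\theta)^+$. Consider the base-stock policy which chooses $q_t\in[\underline q_t,\overline q_t]$ so as to bring $u_t$ as close as possible to $S_t$. Let $q^+$ and $\ell$ be its production and storage under the demand $\bar d+w$, and let $q^-$ and $h$ be those under $\bar d-w$. These two demands need not belong to $D$.

As a function of $\alpha_tu_{t-1}-d_t$, the production of this policy is nonincreasing and the resulting storage is nondecreasing. By induction, $\ell_t\le h_t$ and $q^-_t\le q^+_t$ for all $t$.

We claim that $\ell_t\ge L_t$ for all $t\in T$, and we argue by induction on $t$. The claim is clear if $\ell_t\ge S_t$. Otherwise, let $s_0<t$ be the last time with $\ell_{s_0}\ge S_{s_0}$, which exists as $\ell_0=S_0$. Then $q^+_j=\overline q_j$ for all $j\in(s_0,t]$. Let $J_0:=\{j\in(s_0,t]:w_j>0\}$.

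If $|J_0|\le\Gamma$, then $\ell_t\ge\alpha_{s_0t}S_{s_0}+\Phi^+_{s_0t}(J_0)\ge L_t$.

If $|J_0|>\Gamma$, let $s$ be the $(\Gamma+1)$-th largest element of $J_0$ and let $J:=J_0\cap(s,t]$, so that $|J|=\Gamma$. By induction, $\ell_s\ge L_s\ge S_s-W$. Therefore
$$\ell_t=\alpha_{st}\ell_s+\Phi^+_{st}(J)+\theta\sum_{j\in J}\alpha_{jt}\ \ge\ \alpha_{st}(S_s-W)+\Phi^+_{st}(J)+\Gamma\theta\,\alpha_{st}\ \ge\ L_t .$$
This proves the claim. Reversing all signs gives $h_t\le H_t$.

Now let $\delta_t:=(h_t-\ell_t)/2\ge0$ and, for $t\in T$ and $1\le k\le\Gamma$, let
$$p_t:=\frac{q^+_t+q^-_t}2,\qquad \pi_t:=\frac{q^+_t-q^-_t}2,\qquad m_t:=\frac{\ell_t+h_t}2,\qquad R_{tk}:=\delta_t+k\theta .$$
Constraints (4b), (4c), (4g), and (4h) are immediate. Subtracting the balance equations of $h$ and $\ell$ gives
$$R_{tk}+\pi_t=\alpha_t\delta_{t-1}+w_t+k\theta.$$
This implies (4e) and (4f), since $w_t+\theta\ge\hat d_t$ and $R_{t-1,k}\le\delta_{t-1}+k\theta$ for all $k\ge0$. Lastly, $m_t-R_{t\Gamma}=\ell_t-W$ and $m_t+R_{t\Gamma}=h_t+W$. Thus (4d) holds for the storage bounds $L_t-W$ and $H_t+W$, and Theorem 1 applies. □

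**Theorem 2** *Let $D$ be a Γ uncertainty set and fix the set-ups.*

*(i) If there is a feasible causal plan, there is a $(1,1)$-feasible affine rule.*

*(ii) If there is a feasible plan, possibly anticipative, there is a $(2-\gamma,1+\gamma)$-feasible affine rule for every $\gamma\in[0,1]$.*

*In both cases, the coefficients can be taken in $[0,1]$.*

*Proof* Let $u^*$ be the storage of the given plan.

(i) Let $S_t:=u^*_t(\bar d)$, $L_t:=\underline U_t$, and $H_t:=\overline U_t$. For an admissible triple, $d^{\pm J}$ agrees with $\bar d$ up to time $s$, so causality gives $u^*_s(d^{\pm J})=S_s$. Hence (5) is (6), and Lemma 3 applies.

(ii) Let $S_t:=(1-\gamma)\underline U_t+\gamma\overline U_t$, $L_t:=\underline U_t-(1-\gamma)W$, and $H_t:=\overline U_t+\gamma W$. Both $S_t-L_t$ and $H_t-S_t$ lie in $[0,W]$. Moreover, $S_s-\gamma W\le u^*_s(d)\le S_s+(1-\gamma)W$ for all $d\in D$. Hence (5) implies (6), and Lemma 3 applies. □

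The storage factors are thus 3 and 4, for every horizon, budget, and sequence of conservation factors. In case (ii), the rule is built directly from the data and from $z$, without solving an optimization problem.

### 5.2 Raising only the upper storage bound

Suppose now that no safety stock is available. We then leave a part $W$ of every deviation in the storage and pass the rest to production at once.

**Theorem 3** *Let $D$ be a Γ uncertainty set and fix the set-ups. If there is a feasible plan, possibly anticipative, there is a $(0,2\Gamma)$-feasible affine rule of the form $q_t(d)=\xi_{tt}d_t+\Xi_t$, with $\xi_{tt}\in[0,1]$.*

*Proof* Let $w_t:=(\hat d_t-W)^+$ and $\check d_t:=\hat d_t-w_t\le W$. Let $\rho_t\le\Gamma W$ be the largest sum of at most Γ of the numbers $\alpha_{jt}\check d_j$ with $j\le t$, and let $\rho_0:=0$. The rule $q_t=p_t+w_tx_t$ has the required form, and its storage satisfies $|u_t-m_t|\le\rho_t$. It is therefore enough to serve the demand $\bar d$ with
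$$\underline q_t+w_t\le p_t\le\overline q_t-w_t,\qquad\underline U_t+\rho_t\le m_t\le\overline U_t+\rho_t .$$

Subtracting the balance equations of the given plan at time $t$ in the scenarios $\bar d\pm\hat d_te_t$ gives $2\hat d_t\le2W+\overline q_t-\underline q_t$. The intervals for $p_t$ are thus nonempty. In Appendix A we show that, for all admissible triples,
$$\alpha_{st}\overline U_s+\sum_{j\in(s,t]}\alpha_{jt}(\overline q_j-w_j-\bar d_j)\ \ge\ \underline U_t+\sum_{j\in J}\alpha_{jt}\check d_j,\tag{7a}$$
$$\alpha_{st}\underline U_s+\sum_{j\in(s,t]}\alpha_{jt}(\underline q_j+w_j-\bar d_j)\ \le\ \overline U_t.\tag{7b}$$
By the definition of $\rho$, we have $0\le\rho_t-\alpha_{st}\rho_s\le\max_J\sum_{j\in J}\alpha_{jt}\check d_j$, where the maximum is over all $J$ such that $(s,t,J)$ is admissible. Together with (7), this gives the conditions of Lemma 1. □

### 5.3 Lower bounds

The next three instances show that little can be gained in Theorems 2 and 3.

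**Proposition 1** *For every $\Gamma\ge1$, the following hold on instances without losses and with static bounds.*

*(a) There is an instance with a feasible causal plan in which a $(\sigma,\tau)$-feasible affine rule can only exist if $1+\tau\ge2\Gamma(1-\sigma)$. The same holds, for another instance, with $\sigma$ and $\tau$ exchanged.*

*(b) For every $\eta>0$, there is an instance with a feasible causal plan in which every affine rule has span at least $(3-1/\Gamma-\eta)W$.*

*(c) There is an instance with a feasible plan in which every affine rule has span at least $(4-2/\Gamma)W$.*

*Proof* In all cases, the production range is $[-1,1]$ and the storage range is $[0,1]$, so that $W=1$. In (a) and (b), all demands are at least $-1$, and we use the causal plan $q_t=\min\{1,\,1-u_{t-1}+d_t\}$. It respects the production bounds and yields
$$u_t=\min\{1,\ u_{t-1}+1-d_t\}.\tag{8}$$
For an affine rule, we write $\rho_t:=\|r^t\|_{(\Gamma)}$, so that $u_t$ ranges over $[m_t-\rho_t,m_t+\rho_t]$. With only $\Gamma-1$ deviations up to time $t$, the storage $u_t$ can be moved from $m_t$ by at least $(1-1/\Gamma)\rho_t$ in either direction.

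(a) Let $n=\Gamma+1$, $u_0=0$, $\hat d\equiv1$, and $\bar d=(0,\dots,0,1)$. By (8), $u_t=\min\{1,\sum_{j\le t}(1-x_j)\}\ge0$ for $t\le\Gamma$. The budget gives $x_n\le u_\Gamma$, so $u_n=\min\{1,u_\Gamma-x_n\}\ge0$. The plan is thus feasible.

Consider a $(\sigma,\tau)$-feasible affine rule, and write its storage at time Γ as an affine function $f(x_1,\dots,x_\Gamma)$. The production bound gives $f(\mathbf 1)\le0$. The deviations $\mathbf 1-e_j$ can be followed by $x_n=1$, which lowers the storage by at least 1. Hence $f(\mathbf 1-e_j)\ge1-\sigma$, and
$$1+\tau\ \ge\ f(-\mathbf 1)=2\sum_{j=1}^\Gamma f(\mathbf 1-e_j)-(2\Gamma-1)f(\mathbf 1)\ \ge\ 2\Gamma(1-\sigma).$$
The substitution $(u,q,d)\mapsto(1-u,-q,-d)$ exchanges $\sigma$ and $\tau$.

(b) Let $n=M\Gamma$ with $M\ge3$, $u_0=1$, and $\hat d\equiv1$. Let $\bar d_t=1$ if Γ divides $t-1$, and $\bar d_t=0$ otherwise. The total demand of $k$ consecutive periods is at most $\lceil k/\Gamma\rceil+\min\{k,\Gamma\}\le k+1$. By (8), $1-u_t=\max_{s\le t}\sum_{j\in(s,t]}(d_j-1)\le1$, so the plan is feasible.

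Consider an affine rule of span $V\le3$, and let $s<n$ be a multiple of Γ. In the scenario with $x=1$ on $(s,s+\Gamma]$ and $x=0$ elsewhere, we have $u_{s+\Gamma}\le m_s-1$. Hence
$$\rho_{s+\Gamma}\ge1+m_{s+\Gamma}-m_s .$$
Averaging over $s=\Gamma,2\Gamma,\dots,(M-2)\Gamma$, we find a multiple $t<n$ of Γ with $\rho_t\ge1-3/(M-2)$.

One scenario gives $u_t=m_t+\rho_t$. Another, with $\Gamma-1$ deviations followed by $x_{t+1}=1$, gives $u_{t+1}\le m_t-(1-1/\Gamma)\rho_t-1$. Thus
$$V\ge1+(2-1/\Gamma)\rho_t\ge3-1/\Gamma-6/(M-2),$$
and we take $M$ large.

(c) Let $n=\Gamma+2$, $u_0=1/2$, $\bar d\equiv0$, and $\hat d=(0,2,1,\dots,1,2)$, with $\Gamma-1$ ones. The total demand of $k$ consecutive periods is at most $k+1$ in absolute value. This is clear if they include at most one entry 2. If they include both, then $k\ge\Gamma+1$ and the total is at most $\Gamma+2$. As $d_1=0$, we also have $|\sum_{j\le t}d_j|\le t$. By Lemma 1, every $d\in D$ can be served.

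Consider an affine rule and let $t:=\Gamma+1$. The scenarios with $x=1$ and with $x=-1$ on $(1,t]$ give $u_t\le m_1-1$ and $u_t\ge m_1+1$, so that $\rho_t\ge1$. With $\Gamma-1$ deviations followed by $x_n=\pm1$, the storage $u_n$ can be moved from $m_t$ by at least $(1-1/\Gamma)+1$ in either direction. The span is thus at least $4-2/\Gamma$. □

By (a) with $\sigma=0$, the factor $2\Gamma+1$ of Theorem 3 cannot be lowered below $2\Gamma$. Letting Γ grow, we obtain all the guarantees that do not depend on the budget:

**Corollary 2** *Let $\sigma,\tau\ge0$. A $(\sigma,\tau)$-feasible affine rule exists for every Γ and every instance with a feasible causal plan if and only if $\sigma\ge1$ and $\tau\ge1$. One exists for every Γ and every instance with a feasible plan if and only if, in addition, $\sigma+\tau\ge3$.*

*Proof* Necessity follows from Proposition 1(a) and (c). Sufficiency follows from Theorem 2, with $\gamma:=\min\{1,\tau-1\}$ in the second case. □

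A safety stock of one full storage range is therefore a threshold. With it, a constant storage factor suffices. With any smaller fraction of the range, the worst-case factor grows linearly in Γ.

## 6 Storage requirements with finite uncertainty sets

The upper bounds of this section hold for an arbitrary $D$, and the rules attaining them do not depend on $D$. The lower bounds hold for finite sets, even against causal plans.

We fix $z$ and measure $q_t$ and $u_t$ from the midpoints of their ranges, shifting $d_t$ so that (1) is preserved. The bounds then read $|q_t|\le a_t$ and $|u_t|\le b_t$, where $b_t\le W/2$ and $u_0=b_0=0$.

### 6.1 Unchanged production bounds

Here, it is only the storage losses that keep the factor bounded as the horizon grows. Let
$$\kappa:=\max_{t\in T}\sum_{j=1}^{t-1}\alpha_{jt}.$$

**Theorem 4** *If there is a feasible plan, there is a $(\kappa,\kappa)$-feasible affine rule with the same set-ups and with coefficients in $[0,1]$. Conversely, for all $\alpha_1,\dots,\alpha_n$ and $\eta>0$, there is an instance with static bounds, six scenarios, and a feasible causal plan in which every affine rule has span at least $(1+2\kappa-\eta)W$.*

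*Proof* Let $\beta_t:=b_t+\alpha_tb_{t-1}$. If there is a feasible plan, then $|d_t|\le a_t+\beta_t$ on $D$. The rule $q_t:=a_td_t/(a_t+\beta_t)$, with $0/0:=0$, satisfies $|q_t|\le a_t$ and $|q_t-d_t|\le\beta_t$. Hence
$$|u_t|\le\sum_{j=1}^t\alpha_{jt}\beta_j=b_t+2\sum_{j=1}^{t-1}\alpha_{jt}b_j\le b_t+\kappa W.$$

For the converse, let $b_t=1$ and $a_t=a>2$ for all $t\in T$, so that $W=2$. Let $f_t:=(-1)^t\beta_t$, and let $D$ consist of the four vectors $\pm a\mathbf 1\pm f$ and the two vectors $\pm\frac a2f$. The former are served by $q\equiv\pm a$, with a storage that alternates between $1$ and $-1$. The latter are served by $q=d$. The six values of $d_1$ are distinct, so this plan is causal.

Consider an affine rule of span $V$, and let $\lambda_t(d)$ be the linear part of $-u_t(d)$. The linear part of $q_t(d)$ is $d_t-\lambda_t(d)+\alpha_t\lambda_{t-1}(d)$. As $D=-D$, these linear parts are bounded in absolute value on the convex hull of $D$ by $V/2$ and $a$, respectively. In particular, $|\lambda_t(f)|\le V/a$.

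The production bound at time $t$ in the scenario $a\mathbf 1+(-1)^tf$ now gives
$$\lambda_t(a\mathbf 1)\ge\alpha_t\lambda_{t-1}(a\mathbf 1)+\beta_t-2V/a .$$
Unrolling this up to a time attaining $\kappa$, we obtain $V/2\ge1+2\kappa-2nV/a$. Thus $V/W\ge(1+2\kappa)/(1+4n/a)$, and we take $a$ large. □

The factor $1+2\kappa$ equals $2n-1$ without losses. For a constant conservation factor $\alpha<1$, it increases to $(1+\alpha)/(1-\alpha)$ as $n\to\infty$.

### 6.2 Widened production bounds

Widening the production range by any fixed proportion makes the storage factor independent of the horizon and of the losses. The idea is to spread each demand evenly over a window, where time is measured in units of production flexibility. Periods without a set-up have $a_t=0$ and remain idle.

**Theorem 5** *Let $\varepsilon>0$ and $\sigma:=(1+1/\varepsilon)/2$. If there is a feasible plan, then, after the production bounds are widened to $|q_t|\le(1+\varepsilon)a_t$, there is a $(\sigma,\sigma)$-feasible affine rule with coefficients in $[0,1]$. For no $\varepsilon$ can its storage factor $2+1/\varepsilon$ be replaced by a smaller one valid for all horizons, even on instances with no losses, static bounds, a finite uncertainty set, and a feasible causal plan.*

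*Proof* By Theorem 4, we can assume $W>0$. Fix $d\in D$, and let $q^*$ and $u^*$ be the production and storage of the given plan. Substituting $d_j=q^*_j+\alpha_ju^*_{j-1}-u^*_j$ and summing by parts, we have, for any $v\in\mathbb R^t$,
$$\sum_{j=1}^t\alpha_{jt}v_jd_j=\sum_{j=1}^t\alpha_{jt}v_jq^*_j+\sum_{j=1}^{t-1}\alpha_{jt}(v_{j+1}-v_j)u^*_j-v_tu^*_t.\tag{9}$$
The absolute value of (9) is therefore at most
$$\sum_{j=1}^ta_j|v_j|+\frac W2\sum_{j=1}^{t-1}|v_{j+1}-v_j|+b_t|v_t|.\tag{10}$$

Let $\Lambda:=W/\varepsilon$ and $\phi_t:=a_1+\dots+a_t$, with $\phi_0:=0$. For $\omega\in[0,1]$, let $\psi_j(\omega):=\phi_{j-1}+\omega a_j$, which is nondecreasing in $j$. Define
$$K_t(\psi):=\frac{\text{length}\big([\psi,\psi+\Lambda]\cap[\phi_{t-1},\phi_t]\big)}{\Lambda},\qquad G_t(\psi):=\Big(1-\frac{\phi_t-\psi}\Lambda\Big)^+ .$$
For $j\le t$, let $k_{jt}:=\int_0^1K_t(\psi_j(\omega))\,d\omega$ and $g_{jt}:=\int_0^1G_t(\psi_j(\omega))\,d\omega$, so that $g_{jt}=1-\sum_{i=j}^tk_{ji}$. We take the rule
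$$q_t(d):=\sum_{j\le t}\alpha_{jt}k_{jt}d_j,\qquad\text{whose storage is}\qquad u_t(d)=-\sum_{j\le t}\alpha_{jt}g_{jt}d_j .$$
Its coefficients lie in $[0,1]$.

The function $K_t$ is unimodal, takes values in $[0,a_t/\Lambda]$, and has integral $a_t$. Hence $\sum_ja_jk_{jt}\le a_t$. For each $\omega$, the sequence $K_t(\psi_1(\omega)),\dots,K_t(\psi_t(\omega)),0$ has total variation at most $2a_t/\Lambda$. By averaging, so does $k_{1t},\dots,k_{tt},0$. Thus (10) gives
$$|q_t|\le a_t+Wa_t/\Lambda=(1+\varepsilon)a_t.$$

On $(-\infty,\phi_t]$, the function $G_t$ is nondecreasing, takes values in $[0,1]$, and has integral $\Lambda/2$. Thus (10) gives
$$|u_t|\le\Lambda/2+W/2+b_t=b_t+\sigma W.$$

The lower bound is proved in Appendix B. □

If both ranges are to be widened by the same factor, the best worst-case factor is given by $1+\varepsilon=2+1/\varepsilon$, and it equals $(3+\sqrt5)/2$. In the original units, the widened production range stays nonnegative only if $\varepsilon a_t\le\underline q_t$. Otherwise, the rule presumes that product can be discarded.

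## 7 Concluding remarks

We have measured the loss of flexibility of affine rules in units of storage. Under Γ-robustness, the optimal budget-independent factors are 3 against causal plans and 4 against anticipative ones. Any such factor requires a safety stock of one full storage range. With finite uncertainty sets and unchanged production bounds, six scenarios can already force a factor that only the horizon and the losses keep finite. All our upper bounds are attained with coefficients in $[0,1]$, so they also hold under the regularization proposed by Coniglio et al. (2018).

For a fixed Γ, the bounds in Table 1 leave additive gaps of $1/\Gamma$, $2/\Gamma$, and 1, which we have not closed. It is also open whether Formulation (4) has an analogue of the same size for the worst-case objective.

## Appendix A: Derivation of Inequalities (7)

Fix an admissible triple $(s,t,J)$, and let $N:=\{j\in(s,t]\setminus J:w_j>0\}$. For $s\le i<i'\le t$, define
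$$F(i,i'):=\alpha_{ii'}\overline U_i+\Phi^+_{ii'}\big((J\cup N)\cap(i,i']\big)-\underline U_{i'} .$$
We have $w_j+\check d_j=\hat d_j$ on $J$ and $w_j=\hat d_j-W$ on $N$. Inequality (7a) is therefore equivalent to
$$F(s,t)\ge-W\sum_{j\in N}\alpha_{jt}.\tag{11}$$

By (5), $F(i,i')\ge0$ whenever $(i,i']$ contains at most Γ elements of $J\cup N$. Moreover, for any $s=i_0<i_1<\dots<i_l=t$, expanding the definition gives
$$F(s,t)=\sum_{k=1}^l\alpha_{i_kt}F(i_{k-1},i_k)-\sum_{k=1}^{l-1}\alpha_{i_kt}\big(\overline U_{i_k}-\underline U_{i_k}\big).\tag{12}$$

Let $j_0:=\min J$, or $j_0:=t+1$ if $J=\emptyset$. For each $j\in N$, introduce the breakpoint $j$ if $j<j_0$, and the breakpoint $j-1$ if $j>j_0$. A breakpoint equal to $t$ is discarded.

Each resulting interval $(i_{k-1},i_k]$ contains at most one element of $N$, and the interval containing $j_0$, if any, contains none. The other intervals contain at most $\Gamma-1$ elements of $J$. Thus each interval contains at most Γ elements of $J\cup N$, and the first sum in (12) is nonnegative.

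The breakpoint associated with $j\in N$ is at most $j$, so it contributes at most $\alpha_{jt}W$ to the second sum. This proves (11). Inequality (7b) is the case $J=\emptyset$ of the same argument with all signs reversed. □

## Appendix B: The lower bound in Theorem 5

Fix $\varepsilon>0$ and $\mu<2+1/\varepsilon$. Choose $a>0$ such that
$$\mu<2+1/\varepsilon-(1+\varepsilon)a.\tag{13}$$
Let $\alpha_t=1$, $a_t=a$, and $b_t=1$ for all $t\in T$. Let $D_n$ consist of all the vectors $d_t=q^*_t+u^*_{t-1}-u^*_t$ with $q^*\in\{\pm a\}^n$, $u^*\in\{\pm1\}^n$, and $u^*_0=0$. This set is finite and symmetric, and it admits a feasible plan.

Suppose that, for every $n$, some affine rule satisfies $|q_t|\le(1+\varepsilon)a$ on $D_n$ and has span at most $\mu W=2\mu$. Let $g_{jt}:=1-\sum_{i=j}^t\xi_{ji}$. By symmetry, the linear parts $\sum_j\xi_{jt}d_j$ of $q_t$ and $-\sum_jg_{jt}d_j$ of $u_t$ are bounded in absolute value on $D_n$ by $(1+\varepsilon)a$ and $\mu$, respectively. The maximum of (9) over $D_n$ equals (10). Hence, for all $t$,
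$$\begin{aligned}
a\sum_{j\le t}|\xi_{jt}|+\sum_{j<t}|\xi_{j+1,t}-\xi_{jt}|+|\xi_{tt}|&\le(1+\varepsilon)a,\\
a\sum_{j\le t}|g_{jt}|+\sum_{j<t}|g_{j+1,t}-g_{jt}|+|g_{tt}|&\le\mu .
\end{aligned}\tag{14}$$

In particular, all $\xi_{jt}$ and $g_{jt}$ are bounded uniformly in $n$. By a diagonal argument, along some subsequence of horizons the limits
$$K_i:=\lim\frac1n\sum_{t=i+1}^n\xi_{t-i,t},\qquad G_i:=\lim\frac1n\sum_{t=i+1}^ng_{t-i,t}$$
exist for all $i\ge0$. They satisfy $G_i=1-K_0-\dots-K_i$.

In (14), keep only the terms with $t-j\le I$, average over $t>I$, and apply the triangle inequality. Letting first $n$ and then $I$ tend to infinity, we obtain
$$\begin{aligned}
a\sum_{i\ge0}|K_i|+\sum_{i\ge0}|K_{i+1}-K_i|+|K_0|&\le(1+\varepsilon)a,\\
a\sum_{i\ge0}|G_i|+\sum_{i\ge0}|G_{i+1}-G_i|+|G_0|&\le\mu .
\end{aligned}\tag{15}$$

Both sequences are summable, so they tend to zero. As $G_i\to0$, we have $\sum_iK_i=1$. The first line of (15) then gives $a+2|K_i|\le(1+\varepsilon)a$, that is, $|K_i|\le\delta:=\varepsilon a/2$ for all $i$. It follows that $G_i\ge1-(i+1)\delta$, and so
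$$\sum_{i\ge0}|G_i|\ge\sum_{i\ge1}(1-i\delta)^+\ge\frac1{2\delta}-1 .$$
The second line of (15) now gives
$$\mu\ge a\Big(\frac1{2\delta}-1\Big)+2(1-\delta)=2+\frac1\varepsilon-(1+\varepsilon)a,$$
which contradicts (13). Hence, for some $n$, no such rule exists.

It remains to make the feasible plan causal. Prepend one period, and replace each $d\in D_n$ by the two scenarios $(\pm\zeta_d,d)$, where the numbers $\zeta_d\in(0,a]$ are distinct. The first demand identifies the scenario and can be produced exactly, so the new instance has a feasible causal plan.

An affine rule for the new instance also respects its production bounds and its span at the midpoints $(0,d)$. At these points, its storage after the new period is a constant, which does not affect the span. Its restriction to them is therefore a rule for $D_n$, and its span must exceed $\mu W$. □
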